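# Transmission-Length Control Makes 802.11 Backoff Throughput-Optimal in Every Topology without Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive CSMA algorithms reach the maximal throughput of a wireless network when the links contend by specially designed rules. IEEE 802.11 contends differently: its counters freeze, and its windows double after collisions. We show that this rule need not be replaced. We use a slotted model with collisions and without hidden nodes, in which dummy bits keep the links saturated. We allow every contention rule that gives an unblocked link a fixed positive chance of access within a bounded time. First, we prove that 802.11 backoff with bounded windows is such a rule on every conflict graph. Second, we show that every such rule becomes throughput-optimal when each link adapts the mean length of a geometric data burst. At load $1-\epsilon$, suitable parameters give mean queue lengths polynomial in $1/\epsilon$. Third, with decreasing step sizes, the mean lengths eventually stay within a constant factor of the access intensities of idealized CSMA. Finally, for these bursts, we determine the variance of the access delay up to a constant factor. The constants and the degree of the polynomial depend on the network and the rule, but not on the arrival rates.

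## I. Introduction

The links of a wireless network share one medium, and a scheduling algorithm decides which of them send at each moment. The algorithm is *throughput-optimal* if it serves every vector of arrival rates strictly inside the capacity region. Maximal-weight scheduling [1] has this property but needs a central controller. Adaptive CSMA [2], [3], [4] attains it in a distributed way, in an idealized model where nothing collides.

Several algorithms remove this idealization. Jiang and Walrand [5] fix the attempt probabilities and adapt the transmission lengths. Q-CSMA [6] resolves contention in a synchronized control phase. Shah and Shin [7] and Shah, Shin and Tetali [8] design their own attempt rules. In each case, the contention rule is chosen so that the stationary distribution has an exact or approximate product form.

Deployed networks do not use these rules. An 802.11 station keeps a counter that freezes while a neighbor transmits, and its window depends on its past collisions. Even for a single cell, the standard analysis relies on a decoupling approximation [9]. Lee et al. [10] point out that exponential backoff is often hard-coded in the hardware. They build an adaptive protocol around it and evaluate it experimentally. To our knowledge, no proof of throughput-optimality covers this backoff on general conflict graphs. Two related questions are left open in [5]: whether length control can be combined with changing attempt probabilities, and how the variance of the access delay depends on the lengths in a general topology.

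We treat the contention rule as a black box, which may depend on the whole past. There are four steps.

1. We state an admissibility condition and verify it for 802.11 backoff on every conflict graph without hidden nodes. Under this condition, randomized lengths give a product form up to a bounded factor (Section II).
2. We give local length-control algorithms that are throughput-optimal over every admissible rule. A version tuned to the load $1-\epsilon$ has mean queues polynomial in $1/\epsilon$ on each fixed network (Section III).
3. We show that, with decreasing step sizes, the mean lengths are eventually within a constant factor of the access intensities of idealized CSMA. The factor is uniform over the capacity region (Section III).
4. We give a formula for the variance of the access delay under these randomized lengths, valid up to a constant factor (Section IV).

The main difficulty is that a bounded factor in the distribution can change each service rate by much more than $\epsilon$. The update is then no longer a gradient algorithm, so the convex program of [5] does not describe it. The usual maximal-weight argument still applies, but it bounds the lengths only by $e^{O(1/\epsilon)}$. We instead construct a Lyapunov norm whose gradient gives exactly equal weight to any two nearly tied schedules. The contention rule can then affect the size of the drift but not its sign.

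The closest earlier work is [5], from which we take the collision model and the form of the update, and [8]. Reference [8] obtains a product form up to a constant for one particular Markov chain. Our Theorem 1 is a counterpart for history-dependent rules. The geometric idea behind our norm is borrowed from Craciun's toric differential inclusions [11], which handle unknown bounded rate constants in reaction networks. We use no result of that theory.

## II. CSMA/CA scheduling with a general contention rule

### A. Model

There are $K$ links of unit capacity. A *schedule* is a set of links that can send together, and we identify it with its indicator vector. The family $\mathcal X$ of schedules contains all singletons and is closed under taking subsets. The main example is the family of independent sets of a conflict graph. Let $N=|\mathcal X|$. Link $k$ is *free* in $x$ if $k\notin x$ and $x\cup\{k\}\in\mathcal X$.

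Data is sent in *bursts*. Let $x(t)\in\mathcal X$ be the set of links sending a burst in slot $t$. Only bursts count as service. Everything else, including backoff, collisions and handshakes, belongs to the *contention rule*.

In slot $t$ the rule gives a *grant* to a set of links $g(t)$, disjoint from $x(t)$, with $x(t)\cup g(t)\in\mathcal X$. Link $k$ controls a number $T_k(t)\ge2$, its current mean burst length. Let $\mathcal F_t$ be the history through slot $t$, including $g(t)$ and the $T_k(t)$.

**Basic protocol.** At the end of slot $t$, the links toss coins that are independent given $\mathcal F_t$.

- A link in $g(t)$ begins a burst in slot $t+1$ with probability $1/2$. Otherwise it declines the grant.
- A link $k\in x(t)$ ends its burst with probability $1/T_k(t)$.

Thus each coin leaves its link's state unchanged with probability at least $1/2$. Declining is useful because a link whose counter expires must transmit, but it can then release the medium quickly.

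**Definition 1.** A contention rule is *admissible* if there are an integer $L\ge1$ and $\eta\in(0,1]$ with the following property. However the $T_j(\cdot)$ are chosen from the history, whenever $k$ is free in $x(t)$,

$$
\Pr\{\exists s\in[t,t+L):\ k\in g(s),\ x(t)=\dots=x(s)\mid\mathcal F_t\}\ge\eta. \tag{1}
$$

### B. Two contention rules

Consider a conflict graph in which each link hears exactly its neighbors, so there are no hidden nodes. Initially no link transmits. As in [5], a transmission that begins in the same slot as a neighbor's is a collision and lasts $\gamma$ slots.

Any other transmission of link $k$ is successful. It occupies $\tau_k$ slots, which account for RTS/CTS, an ordinary frame, the acknowledgment and the inter-frame spaces. The link receives a grant in a fixed one of these slots, and an accepted burst is inserted right after that slot. Fix $\eta_0\in(0,1/2]$.

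*Adaptive persistence.* If neither a link nor any of its neighbors is in the middle of a transmission, the link starts one with some probability in $[\eta_0,1-\eta_0]$. This probability may depend on the past, and the links decide independently given the past. Constant probabilities give the rule of [5].

*Counter backoff.* A link that is not transmitting holds a counter in $\{0,\dots,W\}$.

- If the counter is $0$ at the start of a slot, the link begins a transmission.
- A positive counter decreases by one at the end of each slot in which no neighbor transmits. Otherwise it is frozen.
- After each transmission the link draws a new counter. Given all earlier events, including other draws in that slot, each of the values $0$ and $1$ has probability at least $\eta_0$.

The binary exponential backoff of 802.11 is the case $W=CW_{\max}$ and $\eta_0=1/(W+1)$. The links may have different minimum windows $CW_{\min}\ge1$ and different retry limits.

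**Proposition 1.** *Both rules are admissible on every conflict graph.*

Appendix A contains the proof.

### C. Estimate of the service rates

From now on the rule is any admissible one. A *constant* depends only on $\mathcal X$, $L$ and $\eta$. The letter $C$ denotes a constant that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors. For a vector, $|\cdot|$ is the Euclidean norm.

For $r\in\mathbb R_+^K$, put

$$
w(x)=e^{r\cdot x},\qquad Z(r)=\sum_{x\in\mathcal X}w(x),\qquad \pi(x;r)=\frac{w(x)}{Z(r)}. \tag{2}
$$

Then $\pi$ is the stationary distribution of idealized CSMA with access intensities $e^{r_k}$. Its vector of service rates is $\bar x(r)=\sum_x\pi(x;r)\,x$.

**Theorem 1.** *For every $B\ge1$ there is a number $\kappa\le(CB)^C$ with the following property. Let $r\ge0$ be $\mathcal F_t$-measurable, and suppose that*

$$
B^{-1}e^{r_k}\le T_k(s)\le Be^{r_k} \tag{3}
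$$

*for all $k$ and $t\le s<t+M+L$. Let $\mu(x)$ be the fraction of slots $s\in[t,t+M)$ with $x(s)=x$. Then*

$$
\kappa^{-1}\le\frac{\mu(x)}{\pi(x;r)}\le\kappa\quad\text{for all }x\in\mathcal X, \tag{4}
$$

*except with probability at most $2^NL\exp\{-M/(8\kappa^2L^2Z(r)^2)\}$ given $\mathcal F_t$.*

Appendix B contains the proof. The important point is that $\kappa$ does not depend on $r$.

## III. Distributed algorithms for throughput-optimality

### A. The scheduling problem

At the end of slot $t$, an amount $a_k(t)\in[0,1]$ of data arrives at link $k$. We assume that $a(t)$ is $\mathcal F_{t+1}$-measurable and that $E[a(t)\mid\mathcal F_t]=\lambda$. The queues start empty and obey

$$
Q_k(t+1)=[Q_k(t)-x_k(t)]^++a_k(t).
$$

As in [5], links always contend, and they send dummy bits when they run out of data. Considering the last slot with unused service gives

$$
Q_k(t)\le1+\max_{0\le t'\le t}\ \sum_{s=t'}^{t-1}\big(a_k(s)-x_k(s)\big). \tag{5}
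$$

The capacity region $\bar{\mathcal C}$ is the convex hull of $\mathcal X$. We assume that $\lambda\in(1-\epsilon)\bar{\mathcal C}$ for some $\epsilon\in(0,1)$. This covers every interior point.

Idealized CSMA [2] serves $\lambda$ with the parameter

$$
r^*(\lambda)=\arg\max_{r\ge0}\ \{\lambda\cdot r-\log Z(r)\}. \tag{6}
$$

The objective is strictly concave and is at most $-\epsilon\max_kr_k$. So the maximizer exists and is unique. It satisfies

$$
\bar x_k(r^*)\ge\lambda_k,\quad\text{with equality if }r_k^*>0. \tag{7}
$$

### B. Length control over an admissible rule

**Algorithm 1.** Link $k$ starts with $r_k(0)=0$, uses $T_k(t)=2e^{r_k(t)}$, and updates

$$
r_k(t+1)=\Big[r_k(t)+\alpha_k(t)\big(a_k(t)+\Delta-x_k(t)\big)\Big]_{[0,R_k(t)]}. \tag{8}
$$

The brackets denote projection onto the interval. Each link uses only its own arrivals and bursts, and it does not need to read its backoff state.

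**Theorem 2.** *Let the contention rule be admissible, and let $\lambda\in(1-\epsilon)\bar{\mathcal C}$.*

*(i) Take $\Delta=0$, $\alpha_k(t)=(t+o_k)^{-1/2}$ and $R_k(t)=\log\log(t+o_k)$, where the $o_k\ge16$ are arbitrary clock offsets. With probability 1, $Q_k(t)=O(\sqrt t)$ for all $k$, and*

$$
|r(t)-r^*(\lambda)|\le C\quad\text{for all large }t.
$$

*The constant $C$ does not depend on $\lambda$ or $\epsilon$.*

*(ii) There is a constant $b$ with the following property. Take $\Delta=\epsilon/(2K)$, a fixed cap $R_k(t)=R\ge b\log(2/\epsilon)$, and a fixed step size $\alpha_k(t)=\alpha\in(0,e^{-bR}]$. Then*

$$
\sup_tE[Q_k(t)]\le e^{bR}/\alpha\quad\text{for all }k.
$$

*In particular, the smallest such $R$ and the largest such $\alpha$ give $T_k(t)\le2(2/\epsilon)^b$ and $E[Q_k(t)]\le(2/\epsilon)^{2b^2}$.*

Appendices C and D contain the proof. Part (i) is throughput-optimality in the sense of [5], and it needs no knowledge of the network or the load. Part (ii) needs $\epsilon$ and an upper bound on $b$. We do not claim that $r(t)$ converges.

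The idea is as follows. Let $u=r-r^*$. By Theorem 1, the odds of schedule $x$ against schedule $y$ equal their odds under $\pi(\cdot;r^*)$ times $e^{u\cdot(x-y)}$, up to a factor $\kappa^2$. So the contention rule can reverse this comparison only when $u\cdot(x-y)$ is bounded. For large $|u|$, our norm gives such pairs zero weight, and every other pair contributes with the right sign.

A single time-homogeneous algorithm also gives stability in the usual sense, although we prove no polynomial bound for it. Its logarithmic lengths follow [3], [8]. Unlike those algorithms, it uses no estimate of other links' weights.

**Algorithm 2.** Link $k$ uses $T_k(t)=\log(e^2+Q_k(t))$.

**Theorem 3.** *Let the contention rule be admissible, and let $\lambda\in(1-\epsilon)\bar{\mathcal C}$. Under Algorithm 2 there is a finite $q_0$ such that, given $\mathcal F_t$, the expected time until $\max_kQ_k\le q_0$ is at most*

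$$
\Phi(Q(t)):=\sum_k\int_0^{Q_k(t)}\log\log(e^2+y)\,dy.
$$

Appendix E contains the proof. With 802.11 backoff and independent Bernoulli arrivals, the network is a countable Markov chain. Only finitely many of its states have $\max_kQ_k\le q_0$. Hence it enters a positive recurrent class with probability 1.

## IV. Transmission lengths, capacity and short-term fairness

Theorem 2(i) reduces the question of how long the bursts become to a question about idealized CSMA. Jiang and Walrand [5] obtained a bound of order $\log(1/\epsilon)$ on the optimal parameters along each ray toward the boundary. We use the following uniform version, proved in Appendix C.

**Proposition 2.** *There is $\delta>0$, depending only on $\mathcal X$, such that $|r^*(\lambda)|\le\delta^{-1}\log(N/\epsilon)$ for all $\lambda\in(1-\epsilon)\bar{\mathcal C}$.*

Next we consider short-term fairness. Fix a link $k$. Its *access delays* $D_1,D_2,\dots$ are the times between the beginnings of its consecutive bursts. For a nonempty $S\subseteq\mathcal X$, let $w(S)=\sum_{x\in S}w(x)$ and

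$$
c(S)=\max_{x\in S,\ y\in\mathcal X\setminus S}w(x\cap y),\qquad
c_k(S)=\max\Big\{c(S),\ \max_{x\in S:\ k\text{ free in }x}w(x)\Big\}. \tag{9}
$$

An empty maximum is $0$. Note that $c_k(S)\ge1$. Roughly, $c_k(S)/Z(r)$ is the rate at which a stay in $S$ is ended, either by an exit or by a new burst of link $k$.

**Theorem 4.** *Let the contention rule be admissible. Suppose that either*

*(a) $T_j(t)=2e^{r_j}$ for all $j$ and $t$, with a fixed $r\ge0$; or*

*(b) the assumptions of Theorem 2(i) hold, and $r=r^*(\lambda)$.*

*With probability 1, for all large $n$, the empirical mean and variance of $D_1,\dots,D_n$ satisfy*

$$
\text{mean}\asymp\frac{Z(r)}{c_k(\mathcal X)},\qquad
\text{variance}\asymp\frac1{c_k(\mathcal X)}\ \max_{\emptyset\ne S\subseteq\mathcal X}\frac{w(S)^2}{c_k(S)}. \tag{10}
$$

*The hidden constants do not depend on $r$ or $\lambda$.*

Appendix F contains the proof. The maximizing set plays the role of the traps studied for idealized CSMA in [12], [13]. The contention rule does not appear on the right of (10). So, under Algorithm 1 with decreasing steps, replacing one admissible rule by another changes the capacity–fairness tradeoff only by bounded factors.

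*Remark.* Theorem 4 answers the variance question of [5], up to constants, for our geometric bursts. It makes no claim about the nearly constant lengths used in [5].

## V. An example

Consider a star with a central link $0$ and $d$ outer links. Let every arrival rate be $(1-\epsilon)/2$, with $\epsilon\le1/3$. Solving $\bar x(r)=\lambda$ gives the intensity $\nu=(1-\epsilon)/(2\epsilon)$ for an outer link and $\nu(1+\nu)^{d-1}$ for the center. Hence $Z\asymp\epsilon^{-d}$.

We have $c_0(\mathcal X)=1$, and $c_k(\mathcal X)=\nu^{d-1}$ for an outer link $k$. For every link, the maximum in (10) is at most $Z^2$, and $S=\{\{0\}\}$ attains this order. Theorems 2(i) and 4 therefore give the following orders for every admissible rule, including 802.11 backoff.

| Link | Mean burst length | Mean access delay | Standard deviation of access delay |
|---|---|---|---|
| Outer | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-(d+1)/2}$ |
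| Center | $\epsilon^{-d}$ | $\epsilon^{-d}$ | $\epsilon^{-d}$ |

For $d\ge2$, the ratio of an outer link's standard deviation to its mean delay diverges as $\epsilon\to0$.

## VI. Conclusion

Randomized transmission-length control is throughput-optimal over every admissible contention rule. These rules include 802.11 backoff on any conflict graph without hidden nodes. For our decreasing-step algorithm, the idealized model predicts the lengths and the first two moments of the access delay up to constant factors, uniformly over the capacity region.

The constants from our proofs grow very quickly with $K$, so the results describe a fixed network as its load approaches capacity. The bursts are not subject to the standard's limit on transmission time. We have not treated hidden nodes, channel errors or unbounded backoff windows.

## Appendix: Proofs

### A. Proof of Proposition 1

Let $k$ be free in $x=x(t)$. We prescribe the outcomes of the random choices so that $k$ gets a grant within a bounded number $L$ of slots. At most $K$ coins and $K$ contention choices are prescribed per slot. So (1) follows with $\eta=(\eta_0/2)^{KL}$.

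Until $k$ gets its grant, let all bursts continue and all grants be declined. The neighbors of $x$ then stay silent. We may delete them and $x$, leaving a graph $G'$ that contains $k$.

Under adaptive persistence, let nobody start until all transmissions in $G'$ have ended. Then let $k$ start alone.

Now consider counter backoff. A counter becomes $0$ only after a slot in which all neighbors were silent, or at the end of the link's own transmission. By induction, neighbors transmit together only if they started together, and then they also end together. We use the following fact.

$(\ast)$ *If link $j$ transmits in slot $s$, a neighbor that is silent in slot $s$ is also silent in slot $s+1$.*

Indeed, that neighbor's counter is positive and frozen.

*Step 1: electing leaders.* Let a link that finishes a successful transmission draw $0$. At the end of a collision, let one link in each connected component of colliding links draw $0$, and let the others draw $1$. By $(\ast)$, every link that draws $0$ succeeds in its next transmission. So a link that succeeds once keeps succeeding without a gap. Call it a *leader*.

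Suppose that a link of $G'$ is neither a leader nor adjacent to one. Within $W+1$ slots, it or one of its neighbors transmits. Within $\gamma$ further slots there is a new leader. After a bounded time, the leaders therefore form a maximal independent set $U$ of $G'$. If $k\in U$, we are done.

*Step 2: pausing leaders.* Put $\tau=\prod_j\tau_j$. Suppose that the leaders in a set $U'\subseteq U$ all finish a transmission in slot $s$. Let them draw $1$, while the other leaders keep drawing $0$.

By $(\ast)$ and the maximality of $U$, no non-leader transmits in slot $s+1$. So all links of $U'$ start in slot $s+2$. Some non-leaders may start with them. Such a link has a leader neighbor, and all its leader neighbors lie in $U'$, so it collides.

Let all colliding links draw $0$ until this collision has occurred $\tau$ times in total. Then let the leaders among them draw $0$ and the others draw $1$. The remaining non-leaders stay frozen, because every leader transmits in every slot from $s+2$ on.

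After this operation, all leaders again succeed without gaps. The starting slots of each $j\in U'$ have moved by $1$ or $1+\gamma\tau$, hence by $1$ modulo $\tau_j$. Those of the other leaders have not moved.

*Step 3: serving link $k$.* Pause each leader $j$ on its own, at most $\tau_j-1$ times, until its starting slots are multiples of $\tau_j$. All leaders then finish together once every $\tau$ slots.

Now pause $U'=U$ repeatedly. Each pause preserves the alignment. It also contains a slot in which all of $G'$ is silent, so the counter of $k$ decreases. Within $W$ pauses, $k$ transmits and collides. At the end of that collision, let $k$ draw $0$ and the other colliding links draw $1$. By $(\ast)$, link $k$ succeeds and gets a grant.

The total time is bounded in terms of $K$, $W$, $\gamma$ and $\tau$. ∎

### B. Proof of Theorem 1

We first bound the transition probabilities. Suppose that $x(s)=x$ and that (3) holds in slots $s,\dots,s+L-1$.

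To reach $y$, each link of $x\setminus y$ must end a burst. Sum over the possible slots of these endings and condition successively. For $1\le\ell\le L$, this gives

$$
\Pr\{x(s+\ell)=y\mid\mathcal F_s\}\le(LB)^K\,\frac{w(x\cap y)}{w(x)}. \tag{11}
$$

If $y\in\mathcal X$ differs from $x$ in exactly one link $k$, then also

$$
\Pr\{x(s+L)=y\mid\mathcal F_s\}\ge\eta'\,\frac{w(x\cap y)}{w(x)},\qquad \eta':=\frac{\eta\,2^{-KL}}B. \tag{12}
$$

If $k\in x$, let its burst end at once and let all other coins make no change. If $k\notin x$, apply (1), let $k$ accept its first grant, and let the remaining coins make no change.

For a nonempty $S\ne\mathcal X$, the maximum defining $c(S)$ is attained by two schedules that differ in one link. To see this, go from $x$ down to $x\cap y$ and then up to $y$, one link at a time. Some step leaves $S$. Both ends of that step contain $x\cap y$, and $w$ is increasing because $r\ge0$. Let $x_S\in S$ be the inner end of such a maximizing pair.

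Write $Z=Z(r)$, and put

$$
\Gamma=N^2(LB)^K/\eta',\qquad \kappa=2(2\Gamma)^N,\qquad \xi=1/(2\kappa Z).
$$

We may assume that $M\ge L/\xi$, since otherwise the probability bound in the theorem exceeds $1$.

Let $Y_s=1\{x(s+L)\in S\}-1\{x(s)\in S\}$. The sum of $Y_s$ over $[t,t+M)$ telescopes and is at least $-L$. Along each residue class modulo $L$, the variables $Y_s-E[Y_s\mid\mathcal F_s]$ are martingale differences bounded by $1$. By Azuma's inequality, their total exceeds $\xi M$ with probability at most $L\exp\{-\xi^2M/(2L^2)\}$. Outside an event of the stated probability, we therefore have, for every $S$,

$$
\frac1M\sum_sE[Y_s\mid\mathcal F_s]\ge-2\xi.
$$

Let $f=\mu/w$. Use (11) when $x(s)\notin S$, use (12) when $x(s)=x_S$, and use $Y_s\le0$ otherwise. This yields

$$
-2\xi\le c(S)\Big[N^2(LB)^K\max_{x\notin S}f(x)-\eta'\min_{x\in S}f(x)\Big].
$$

Order the values as $f_1\ge\dots\ge f_N$, and let $S$ consist of the first $j$ schedules. Since $c(S)\ge1$, we get $f_j\le\Gamma(f_{j+1}+2\xi)$. Hence $f_j+2\xi\le2\Gamma(f_{j+1}+2\xi)$, and so

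$$
f_1\le(\kappa/2)(f_N+2\xi).
$$

Also $f_N\le1/Z\le f_1$, because $\sum_xw(x)f(x)=1$. It follows that $f_1\le\kappa/Z$ and $f_N\ge1/(\kappa Z)$, which is (4). ∎

### C. The Lyapunov norm and the proof of Proposition 2

**Lemma 1.** *There are $\delta>0$ and a norm $V$ on $\mathbb R^K$, both depending only on $\mathcal X$, with $|u|\le V(u)\le2|u|$ and the following property. For each $u\ne0$ there is a vector $n$ such that $1\le|n|\le2$, $n\cdot u=V(u)$, $n\cdot u'\le V(u')$ for all $u'$, and*

$$
n\cdot(x-y)>0\ \Longrightarrow\ u\cdot(x-y)\ge\delta|u|\qquad\text{for all }x,y\in\mathcal X. \tag{13}
$$

*In particular, $n_k>0$ implies $u_k\ge\delta|u|$, and $n_k<0$ implies $u_k\le-\delta|u|$.*

*Proof.* Let $\mathcal D$ be the set of nonzero differences of schedules. Let $\mathcal L$ consist of $\mathbb R^K$ and all nonzero intersections of hyperplanes $z^\perp$ with $z\in\mathcal D$. For $F\in\mathcal L$, let $P_F$ be the orthogonal projection onto $F$. Let $\rho\in(0,1]$ be the least nonzero value of $|P_Fz|$ over $F\in\mathcal L$ and $z\in\mathcal D$. Define

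$$
\omega=\frac{\rho^2}{32K},\qquad\delta=\omega^{K/2},\qquad V(u)=\max_{F\in\mathcal L}\ \sqrt{1+\omega^{\dim F}}\ |P_Fu|.
$$

This is a norm, and $|u|\le V(u)\le2|u|$.

By homogeneity, assume $|u|=1$. Let $F$ attain the maximum, and put

$$
d=\dim F,\qquad v=P_Fu,\qquad n=\sqrt{1+\omega^d}\ v/|v|.
$$

The first three properties of $n$ follow from this definition and the Cauchy–Schwarz inequality. Since $(1+\omega^d)|v|^2\ge1$, we have

$$
|v|^2\ge1/2,\qquad|u-v|^2=1-|v|^2\le\omega^d.
$$

Let $z\in\mathcal D$ satisfy $z\cdot n>0$. Then $P_Fz\ne0$. Put $\sigma=z\cdot v/|P_Fz|>0$. We claim that $\sigma^2\ge\omega^{d-1}/8$.

If $d=1$, then $\sigma=|v|$ and the claim holds. If $d\ge2$, the subspace $F'=F\cap z^\perp$ belongs to $\mathcal L$, has dimension $d-1$, and satisfies $|P_{F'}u|^2=|v|^2-\sigma^2$. By the choice of $F$,

$$
(1+\omega^{d-1})(|v|^2-\sigma^2)\le(1+\omega^d)|v|^2.
$$

So $\sigma^2\ge|v|^2(\omega^{d-1}-\omega^d)/2\ge\omega^{d-1}/8$, as claimed.

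Consequently,

$$
z\cdot v\ge\rho\sqrt{\omega^{d-1}/8}=2\sqrt{K\omega^d},\qquad|z\cdot(u-v)|\le\sqrt{K\omega^d}.
$$

Thus $z\cdot u\ge\sqrt{K\omega^d}\ge\delta$, which is (13). The last assertion follows by taking the schedules $\{k\}$ and $\emptyset$. ∎

*Proof of Proposition 2.* Assume $r^*\ne0$, and apply Lemma 1 with $u=r^*$. Then $n\ge0$, and $n_k>0$ only if $r_k^*>0$. Let $m=\max_xn\cdot x>0$. By (7),

$$
n\cdot\bar x(r^*)=n\cdot\lambda\le(1-\epsilon)m.
$$

By (13), each $y$ with $n\cdot y<m$ has $\pi(y;r^*)\le e^{-\delta|r^*|}$. So $n\cdot\bar x(r^*)\ge m(1-Ne^{-\delta|r^*|})$. Together these give $\epsilon\le Ne^{-\delta|r^*|}$. ∎

### D. Proof of Theorem 2

#### 1) Drift over one block

In both parts, $\tilde\lambda:=\lambda+\Delta\mathbf 1$ belongs to $(1-\epsilon/2)\bar{\mathcal C}$, because $\mathbf 1/K\in\bar{\mathcal C}$. Write $r^*=r^*(\tilde\lambda)$, $\pi^*=\pi(\cdot;r^*)$ and $u(t)=r(t)-r^*$.

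Let $\kappa$ be given by Theorem 1 with $B=6$. For $R\ge1$, define

$$
C_0=\frac{2(2+\log(2\kappa^2))}\delta,\qquad\theta=\frac{e^{-2KR}}{6\kappa N^2\sqrt K},\qquad\Psi(t)=[V(u(t))-C_0]^+.
$$

Consider a block $[t,t+M)$ and numbers $\alpha$ and $R$ such that, for all $k$ and $t\le s<t+2M$,

$$
M\ge L,\quad4K\alpha M\le1,\quad\Big(1-\frac\theta{4K}\Big)\alpha\le\alpha_k(s)\le\alpha,\quad\max_jr_j^*\le R_k(s)\le R. \tag{14}
$$

Call the block *good* if (4) holds with $r=r(t)$ and the average of $a(s)$ over the block is within distance $\theta/2$ of $\lambda$. Otherwise call it *bad*. This event is $\mathcal F_{t+M}$-measurable.

**Lemma 2.** *Under (14), the following hold.*

*(a) $|V(u(s))-V(u(t))|\le4K\alpha M\le1$ for $t\le s\le t+M$.*

*(b) Given $\mathcal F_t$, the block is bad with probability at most $C\exp(-\theta^2M/C)$.*

*(c) If the block is good, then $\Psi(t+M)\le[\Psi(t)-\theta\alpha M]^+$.*

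*Proof.* The caps never decrease, so each $r_k$ moves by at most $2\alpha$ per slot. This gives (a). It also shows that $r_k$ moves by at most $1/K$ in $2M$ slots, so (3) holds with $B=6$. Part (b) follows from Theorem 1, the bound $Z(r(t))\le Ne^{KR}$, and Azuma's inequality for the arrivals.

For (c), we may assume $\Psi(t+M)>0$. Apply Lemma 1 to $u=u(t+M)$. Then $\delta|u|\ge2+\log(2\kappa^2)$, and

$$
V(u)-V(u(t))\le n\cdot\big(r(t+M)-r(t)\big).
$$

If $n_k>0$, then $u_k\ge2$. So $r_k$ stays positive throughout the block and is never projected upward. If $n_k<0$, then $u_k\le-2$. So $r_k$ stays below $r_k^*$ and is never projected downward. The projections can therefore only decrease the right side.

Replacing the step sizes by $\alpha$ costs at most $\theta\alpha M$. Replacing the arrivals by $\lambda$ costs at most the same. With $\bar\mu=\sum_x\mu(x)x$, we obtain

$$
V(u)-V(u(t))\le\alpha M\big[n\cdot(\tilde\lambda-\bar\mu)+2\theta\big]. \tag{15}
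$$

If $\tilde\lambda_k<\bar x_k(r^*)$, then $r_k^*=0$ by (7). In that case $u_k\ge0$, and hence $n_k\ge0$. It follows that $n\cdot\tilde\lambda\le n\cdot\bar x(r^*)$.

Next, grouping pairs of schedules gives

$$
n\cdot(\bar\mu-\bar x(r^*))=\sum_{x,y:\ n\cdot x>n\cdot y}\big[\mu(x)\pi^*(y)-\mu(y)\pi^*(x)\big]\,n\cdot(x-y). \tag{16}
$$

For each pair in this sum, (4) and (13) give

$$
\frac{\mu(x)\pi^*(y)}{\mu(y)\pi^*(x)}\ge\kappa^{-2}e^{u(t)\cdot(x-y)}\ge\kappa^{-2}e^{\delta|u|-1}\ge2.
$$

So each term of (16) is at least $\frac12\mu(x)\pi^*(y)\,n\cdot(x-y)$.

Some coordinate has $|n_k|\ge1/\sqrt K$. Keep only the term formed by $\{k\}$ and $\emptyset$. Since $\pi(x;r)\ge e^{-KR}/N$ for $r\in[0,R]^K$, this term is at least $3\theta$. Thus (15) is at most $-\theta\alpha M$, which proves (c). ∎

#### 2) Part (i): decreasing step size

Use blocks starting at $t_1=1$, with $t_{i+1}=t_i+M_i$ and $M_i=\lceil t_i^{1/4}\rceil$. For block $i$, take $\alpha=\max_k\alpha_k(t_i)$ and $R=\max_kR_k(t_i+2M_i)$.

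For large $i$ we have $\theta\ge(\log t_i)^{-3K}$. The step sizes in (14) differ by a relative amount $O(t_i^{-3/4})$. Moreover, $\alpha M_i\to0$ and the caps tend to infinity. So (14) holds for all large $i$.

The probabilities in Lemma 2(b) are summable. By the Borel–Cantelli lemma, almost surely all but finitely many blocks are good. The sum of $\theta\alpha M_i$ diverges, by comparison with $\sum_tt^{-1/2}(\log t)^{-3K}$. By Lemma 2(c), $\Psi(t_i)=0$ for all large $i$. By Lemma 2(a), $|u(t)|\le C_0+1$ for all large $t$.

In particular, the caps are never reached after some time $t_*$. For $t_*\le t'<t$, equation (8) and summation by parts give

$$
\sum_{s=t'}^{t-1}\big(a_k(s)-x_k(s)\big)\le\sum_{s=t'}^{t-1}\frac{r_k(s+1)-r_k(s)}{\alpha_k(s)}\le\frac{r_k(t)}{\alpha_k(t-1)}=O(\sqrt t).
$$

Here we used that $r_k\ge0$ and that $1/\alpha_k$ increases. By (5), $Q_k(t)=O(\sqrt t)$.

#### 3) Part (ii): constant step size

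By Proposition 2, a large enough constant $b$ ensures that $R\ge|r^*|+C_0+2$ and $1/\Delta\le Ke^R$.

Put $h=2+8K/\theta$. Choose $M=\lceil e^{C_1R}\rceil$, where the constant $C_1$ is so large that $M\ge L$ and the bound in Lemma 2(b) is at most $\Delta/(4h)$. The choice of $C_1$ does not depend on $b$. For large $b$ we then have $4K\alpha M\le1$, so all blocks $[iM,(i+1)M)$ satisfy (14). Let $\beta_i$ be the indicator that block $i$ is bad.

Call a block *high* if one of its updates sets some $r_k$ to $R$. By Lemma 2(a), a high block starts with $\Psi\ge1\ge\theta\alpha M$. So a good high block lowers $\Psi$ by at least $\theta\alpha M$. Other good blocks do not raise $\Psi$, and a bad block raises it by at most $4K\alpha M$. Also $0\le\Psi\le2KR$. Hence the number of high blocks among $i,\dots,j-1$ is at most

$$
\frac{2KR}{\theta\alpha M}+\Big(1+\frac{4K}\theta\Big)\sum_{l=i}^{j-1}\beta_l.
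$$

Outside high blocks, (8) gives $a_k(s)+\Delta-x_k(s)\le(r_k(s+1)-r_k(s))/\alpha$. Inside them, this holds with $2$ added on the right. Sum these inequalities in (5), and allow $2M$ for the incomplete blocks at the two ends. With $j=\lfloor t/M\rfloor$, we get

$$
Q_k(t)\le1+2M+\frac{5KR}{\theta\alpha}+MJ,\qquad J:=\max_{0\le i\le j}\sum_{l=i}^{j-1}(h\beta_l-\Delta).
$$

By the choice of $M$,

$$
E[e^{\beta_l-\Delta/h}\mid\mathcal F_{lM}]\le\Big(1+\frac\Delta{2h}\Big)e^{-\Delta/h}\le e^{-\Delta/(2h)}.
$$

Therefore $E[e^{J/h}]\le\sum_{m\ge0}e^{-m\Delta/(2h)}\le1+2h/\Delta$, and so $E[J]\le2h^2/\Delta$.

Each of $M$, $R$, $h$, $1/\theta$ and $1/\Delta$ is at most $e^{CR}$, with $C$ independent of $b$. The bound of part (ii) follows for large enough $b$. ∎

### E. Proof of Theorem 3

Let $q=\max_kQ_k(t)$. All asymptotic statements here refer to $q\to\infty$, uniformly in the history. Put

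$$
r_k=\log T_k(t),\qquad M=\lceil(\log q)^{2K+1}\rceil,\qquad B=1+\log(1+2M).
$$

Let $\Lambda=\max_xr\cdot x$, so that $\Lambda\ge\log\log q$.

A queue moves by at most $1$ per slot. Changing $y\ge0$ by at most $2M$ changes $\log(e^2+y)$ by a factor of at most $B$. So (3) holds once $M\ge L$.

We have $B=O(\log\log q)$, $\kappa\le(CB)^C$ and $Z(r)=O((\log q)^K)$. By Theorem 1, (4) holds with probability $1-o(1)$. On that event, $\mu(x)\le\kappa e^{r\cdot x-\Lambda}$. Hence

$$
\sum_x\mu(x)(\Lambda-r\cdot x)\le\log\kappa-\sum_x\mu(x)\log\mu(x)\le\log(\kappa N)=o(\Lambda).
$$

During the block, the $k$th partial derivative of $\Phi$ stays within $\log B$ of $r_k$. Service at link $k$ can go unused only if $Q_k(t)\le2M$, and then $r_k\le\log(2B)$. Therefore

$$
\Phi(Q(t+M))-\Phi(Q(t))\le\sum_{s=t}^{t+M-1}r\cdot\big(a(s)-x(s)\big)+2KM\log(2B).
$$

Since $r\cdot\lambda\le(1-\epsilon)\Lambda$, the conditional expectation of the right side is at most $-M(\epsilon-o(1))\Lambda$. This is at most $-M$ when $q$ exceeds some $q_0$.

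Use such blocks in succession until one starts with $q\le q_0$. At the block boundaries, $\Phi$ plus the elapsed time is a nonnegative supermartingale. So the expected total time is at most $\Phi(Q(t))$. ∎

### F. Proof of Theorem 4

Write $Z=Z(r)$, and put

$$
m=\frac Z{c_k(\mathcal X)},\qquad H=\max_S\frac{w(S)^2}{Zc_k(S)}.
$$

The pathwise statements below hold almost surely for all large times.

#### 1) Preliminaries

For any fixed horizon and all large $s$, the history $\mathcal F_s$ guarantees (3) over that horizon, with a constant $B$. In case (b), this follows from Theorem 2(i) and $\alpha_k(s)\to0$. Thus (11) and (12) apply.

Apply Theorem 1 and the Borel–Cantelli lemma to the blocks of Appendix D.2. This shows that the fraction of $[0,t)$ spent in each schedule $x$ is $\asymp w(x)/Z$.

We also use a martingale law of large numbers. If $Y_s$ is $\mathcal F_{s+\ell}$-measurable for a fixed $\ell$, and $\sum_{s\ge1}E[Y_s^2]/s^2<\infty$, then

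$$
\frac1t\sum_{s<t}\big(Y_s-E[Y_s\mid\mathcal F_s]\big)\to0. \tag{17}
$$

This follows from $L^2$ martingale convergence and Kronecker's lemma on each residue class modulo $\ell$.

Define the *age* $A(s)=s-s_0+1$, where $s_0\le s$ is the first slot of the latest burst of link $k$. Take $s_0=0$ if there has been none.

In both cases, $T_j(s)=O(\log s)$ deterministically. From any history, all bursts can end and all grants can be declined in one slot, after which (1) applies. So link $k$ begins a burst within $L+1$ slots with probability at least of order $(\log s)^{-K}$. It follows that $E[A(s)^2]=O((\log s)^{2K})$. Thus (17) applies when $|Y_s|\le A(s)$.

#### 2) Lower bound on the average age

Fix $S$. Divide the slots $s<t$ with $x(s)\in S$ into runs of consecutive slots, starting a new run whenever $k$ begins a burst. Apart from the last one, each run ends with a step from some $x\in S$ to some $y$, where $y\notin S$ or $k\in y\setminus x$.

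For every such step, $w(x\cap y)\le c_k(S)$. This is clear if $y\notin S$. If $k\in y\setminus x$, then $k$ is free in $x\cap y$. Either $x\cap y$ lies in $S$, or the pair $(x,x\cap y)$ leaves $S$. In both cases (9) gives the inequality.

By (11) and (17), the number of runs is $\lesssim tc_k(S)/Z$. Their total length is $\asymp tw(S)/Z$. A run of length $\ell$ contributes at least $\ell^2/2$ to $\sum_sA(s)$. The Cauchy–Schwarz inequality, applied for the maximizing $S$, gives

$$
\frac1t\sum_{s<t}A(s)\gtrsim H.
$$

Taking $S=\mathcal X$ shows that link $k$ begins $\lesssim t/m$ bursts in $[0,t)$. For the reverse bound, apply (12) and (17) at a schedule attaining $c_k(\mathcal X)$. Each burst is counted at most $L$ times. So the number of bursts is $\asymp t/m$, and the empirical mean delay is $\asymp m$.

#### 3) Upper bound on the average age

Put

$$
f(x)=\frac1{t\,w(x)}\sum_{s<t}A(s)1\{x(s)=x\}.
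$$

Fix $S$. Let $E_s$ be the event that $x(s+L)\in S$ and that $k$ begins no burst in $(s,s+L]$. Let $Y_s=A(s)\big(1_{E_s}-1\{x(s)\in S\}\big)$. Then

$$
A(s+L)1\{x(s+L)\in S\}-A(s)1\{x(s)\in S\}\le Y_s+L\,1\{x(s+L)\in S\}.
$$

The left side telescopes to a sum that is bounded below. By (17),

$$
\frac1t\sum_{s<t}E[Y_s\mid\mathcal F_s]\ge-C\,\frac{w(S)}Z-o(1).
$$

If $x(s)=x\notin S$, then (11) gives $E[Y_s\mid\mathcal F_s]\le CA(s)c_k(S)/w(x)$. If $x(s)\in S$, then $Y_s\le0$.

Moreover, there is a schedule $x\in S$ at which $E[Y_s\mid\mathcal F_s]\le-A(s)c_k(S)/(Cw(x))$. This follows from (12), applied to the one-link exit from $S$ or to the addition of $k$, whichever attains $c_k(S)$. Combining these bounds,

$$
\min_{x\in S}f(x)\le C\Big[\max_{x\notin S}f(x)+\frac{w(S)}{Zc_k(S)}\Big]+o(1).
$$

This holds simultaneously for all of the finitely many $S$. Order the schedules $x^1,\dots,x^N$ by decreasing $f$, and let $S_j=\{x^1,\dots,x^j\}$. Downward induction from $j=N$ gives

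$$
f(x^j)\le C\sum_{i\ge j}\frac{w(S_i)}{Zc_k(S_i)}+o(1).
$$

Multiply by $w(x^j)$, which is at most $w(S_i)$ for $i\ge j$, and sum over $j$. We obtain $t^{-1}\sum_{s<t}A(s)\lesssim H$.

An access delay $D$ contributes $D(D+1)/2$ to the sum of the ages. Together with the lower bound and the count of bursts, this proves

$$
\frac1n\sum_{i=1}^nD_i^2\asymp mH. \tag{18}
$$

#### 4) From the second moment to the variance

The empirical mean $\bar D$ lies in $[m/C_2,\,C_2m]$ for a constant $C_2$. We show that a constant fraction of the delays differ from $\bar D$ by at least $\bar D/2$. Let $\ell=\lceil Be^{r_k}\rceil$, and condition on the history at the first slot of a burst of $k$.

Suppose first that $\ell+L\le m/(2C_2)$. With probability at least $(1-e^{-1})2^{-K}$, the burst ends within $\ell$ slots and no other burst begins at that moment. Link $k$ is then free. By (1), it begins a new burst within $L$ further slots with probability at least $\eta/2$. The resulting delay is at most $\ell+L\le\bar D/2$.

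Otherwise, $m\lesssim e^{r_k}$. We have $1-1/T_k\ge4^{-1/T_k}$ and $T_k\ge e^{r_k}/B$. So, with probability bounded below by a positive constant, the burst itself lasts at least $2C_2m\ge2\bar D$ slots.

Both events have a fixed finite horizon, so (17) turns these probabilities into frequencies. Hence the empirical variance is $\gtrsim\bar D^2$. It is therefore within a constant factor of the second moment (18), which proves (10). ∎
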